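# How Much Privacy Is Free: Optimal Differential Privacy Guarantees for Count Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Count Sketch is used to compress gradients in distributed learning. Li, Liu, Sekar and Smith proposed that it also protects them without added noise. For $t$ arrays of $k$ bins, and one entry of size at most $\alpha$ among $n$ Gaussian entries of variance $\sigma^2$, they stated a privacy parameter of order $(\alpha^2/\sigma^2)\,tk^2\ln n/n$, and noted problems with their proof. We show that, for small $\varepsilon$ and $\delta$, the optimal parameter is

$$\varepsilon=\Theta\!\left(\frac{\alpha^2}{\sigma^2}\cdot\frac{\sqrt{tk\ln(1/\delta)}+\ln(1/\delta)}{n}\right),$$

and we find its exact leading constant when $tk=o(n)$. The guarantee needs a logarithmic number of entries per bin. It holds up to $tk=(1-\eta)n$ for any fixed $\eta>0$, while no finite $\varepsilon$ is possible at $tk=(1+\eta)n$. It protects a whole vector of norm $\alpha$ at the same cost as one entry, and it extends to non-Gaussian inputs and to hash functions with limited independence.

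## 1 Introduction

A worker in distributed learning wants its messages to be short and to reveal little about its data. Count Sketch [5] shortens a vector by adding its entries, with random signs, into a small table. Each entry collides with many others, so the same operation may also hide it.

Li, Liu, Sekar and Smith [12] built their `DiffSketch` framework on this idea. Their main theorem states that, for a Gaussian input of length $n$, Count Sketch is with high probability differentially private with parameter

$$t\ln\!\left(1+\frac{\beta\alpha^2k(k-1)}{\sigma^2(n-2)}\bigl(1+\ln(n-k)\bigr)\right).\tag{1}$$

Here $\beta>2$, and $n$ must be at least of order $(\alpha^2/\sigma^2)k^2\ln n$. They warn that the proof has issues. Indeed, it treats the arrays as independent although they share one random input. It also bounds the counters by $\alpha$, although their typical size is $\sigma\sqrt{n/k}$.

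In this work we determine the privacy of Count Sketch in their model, by a different argument. To leading order, an observer who does not know the hash functions can do no better than examine the sum of the squared counters.

**Contributions.** We prove a guarantee that replaces the factor $tk^2$ in (1) by $\sqrt{tk}$, and the factor $k^2$ in the requirement on $n$ by $k$ (Theorem 1). We prove a matching lower bound and identify the leading constant (Theorem 2 and Corollary 1). We show that privacy ends where compression ends, at $tk\approx n$ (Proposition 1). Finally, we treat whole gradients, non-Gaussian gradients and short hash seeds (§4).

## 2 Related Work and Background

**Sketches with added noise.** Pagh and Thorup [13] and Zhao et al. [17] make Count Sketch private by adding Gaussian noise calibrated to its sensitivity. The work closest to ours is that of Das and Dasgupta [6]. They add noise to a single array and keep the hashes secret. For one record, they show that the secret sign cancels the first-order privacy loss and that the secret bin divides the $\chi^2$-divergence by $k$. The second effect is an instance of random allocation [9]. They obtain a numerical Rényi accountant, and leave tighter accounting and lower bounds for secret hashes open. Our Lemma 2 uses the same two effects. It allows arbitrarily many entries to change, and it approximates the likelihood ratio pointwise, which is what yields lower bounds and the leading constant.

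**Privacy without added noise.** Relying on randomness in the data is known as noiseless privacy [2]. Secret dense Gaussian projections are private on well-conditioned data [3, 11, 15], with the same dependence on the sketch size and on $\delta$ that we obtain here. Their output is exactly Gaussian, and that of Count Sketch is not. We know of no earlier corrected version of (1), or of a lower bound in its model.

**Sparse random matrices.** We need the extreme singular values of the Count Sketch matrix. Dumitriu and Zhu [7] prove the analogous estimate for independent sparse entries using non-backtracking walks. Our entries are dependent, so we give a proof. It combines such walks [7, 8] with the idea, due to Bandeira and van Handel [1], of comparing moments with those of a smaller dense matrix (see also [4]).

## 3 Differential Privacy of Count Sketch

### 3.1 Preliminaries

Count Sketch has $m=tk$ counters, indexed by $(r,j)\in[t]\times[k]$. It is the linear map with matrix

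$$S_{(r,j),i}=\operatorname{sign}_r(i)\,\mathbf 1[h_r(i)=j].$$

As in the proof in [12], all hash values and signs are independent, uniform and hidden from the observer. We relax independence in §4.3.

**Definition 1.** A family of outputs $(Y_u)$ is *$(\varepsilon,\delta)$-differentially private* if, for all admissible $u,u'$ and all events $A$,

$$\Pr[Y_u\in A]\le e^\varepsilon\Pr[Y_{u'}\in A]+\delta.$$

We write $\varepsilon^*(\delta)$ for the least such $\varepsilon\ge0$.

### 3.2 Differential Privacy Analysis

**Assumption 1 (Input distribution).** The input is $(u,x)\in\mathbb R^d\times\mathbb R^n$. The protected part $u$ is any vector with $\|u\|_2\le\alpha$, where $\alpha>0$ and $d\ge1$ are arbitrary. The background $x$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries, independent of the hashes.

The case $d=1$ is the model analyzed in [12], with input length $n+1$. Splitting $S$ by columns, the output is $Y_u=S_0u+S_1x$. Throughout, $0<\delta\le1/e$ and

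$$\tau=\frac{\alpha^2}{\sigma^2},\qquad \lambda=\frac nk,\qquad \psi(s)=\sqrt{ms}+s,\qquad \varepsilon_0=\frac\tau n\,\psi\!\left(\ln\frac1\delta\right).$$

The dependence between arrays is captured by $\Sigma=S_1S_1^\top$. The following lemma, proved in Appendix A, controls it in operator norm.

**Lemma 1 (Spectrum of Count Sketch).** *For every $\gamma>0$ there are $c,C>0$ such that, if $m\le n$, then*

$$\Pr\left[\|\Sigma-(\lambda+t)I\|>2\sqrt{\lambda t}+\gamma\lambda\right]\le Cme^{-c\lambda}.$$

**Theorem 1 (Differential privacy of Count Sketch).** *For every $\eta\in(0,1)$ there is $C$ such that the following holds under Assumption 1. If*

$$m\le(1-\eta)n\qquad\text{and}\qquad n\ge C(1+\tau)\,k\ln(m/\delta),$$

*then $\varepsilon^*(\delta)\le C(\varepsilon_0+\varepsilon_0^2)$. This remains true if $S_1$ is released with the sketch.*

The proof is in Appendix B. In outline, Lemma 1 shows that the background contains independent Gaussian noise, of variance proportional to $\sigma^2\lambda$, in every counter. Everything else in the background is post-processing. After this reduction the arrays are independent, and we show that the log-likelihood ratio is close to a multiple of a centered $\chi^2_m$ variable.

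To compare with (1), note that $(\varepsilon,\delta)$-privacy bounds the privacy loss by $2\varepsilon$ except with probability $\delta/(1-e^{-\varepsilon})$. Take $\tau$ constant, $k\ge2$, $tk\ge\ln n$ and $\delta=n^{-3}$. Theorem 1 then gives a loss of $O(\sqrt{tk\ln n}/n)$ with probability $1-O(n^{-2})$. This is smaller than (1) by a factor of order $k^{3/2}\sqrt{t\ln n}$.

The same analysis gives the leading constant (Appendix C).

**Theorem 2 (Exact privacy parameter).** *Let $\mu=\tau\sqrt m/n$. For every $\eta\in(0,1)$ there is $C$ such that the following holds under Assumption 1. Suppose that*

$$n\ge C\bigl(m+(1+\tau)k\ln(m/\delta)\bigr),\qquad \delta\le\mu^2,\qquad \varepsilon_0\le1/C.$$

*Let $y>0$ solve $y-m\ln(1+y/m)=2\ln(\mu/\delta)$. Then, for every $d\ge1$,*

$$(1-\eta)\frac{\tau y}{2n}\le\varepsilon^*(\delta)\le(1+\eta)\frac{\tau y}{2n}.$$

The value $\tau y/(2n)$ is asymptotic to $\frac\tau n\sqrt{tk\ln(\mu/\delta)}$ when $\ln(\mu/\delta)=o(tk)$. It is asymptotic to $\frac\tau n\ln(\mu/\delta)$ when $tk=o(\ln(\mu/\delta))$.

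**Corollary 1 (Optimality of the rate).** *There are absolute constants $c,C>0$ such that $\varepsilon^*(\delta)\ge c\varepsilon_0$ whenever $m\le n$, $n\ge C(1+\tau)k\ln(m/\delta)$, $\delta\le(\tau/n)^2$ and $\varepsilon_0\le1/C$.*

For bounded $\tau$, both hypotheses of Theorem 1 are also essentially necessary (Appendix D).

**Proposition 1 (Optimality of the range).** *If Count Sketch is $(\varepsilon,\delta)$-differentially private for some finite $\varepsilon$, then*

$$\delta\ge\max\{1-n/m,\ (1-1/k)^n\}.$$

*If the same $(\varepsilon,\delta)$ works for every $d$, and $k\ge2$, then $n\ge\frac k2\ln\frac m{2\delta}$.*

In particular, pure differential privacy fails for $k\ge2$. The high-probability claim (1), which places no limit on $t$, fails when $tk\gg n$. The transition is abrupt: for constant $\tau$, $\delta=n^{-3}$ and $k=o(n/\ln n)$, we have $\varepsilon^*=O(\sqrt{\ln n/n})$ at $tk=0.99n$ and $\varepsilon^*=\infty$ at $tk=1.01n$.

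## 4 Extensions for Distributed Learning

### 4.1 Protecting a Whole Gradient

Li et al. point out that their privacy notion is weaker than standard local privacy. Their implementation also pads each gradient with Gaussian entries. Take $u$ to be the entire gradient, clipped to norm $\alpha$, and take $x$ to be $n$ padding entries of a fixed variance $\sigma^2$. Definition 1 is then standard local differential privacy. Theorems 1 and 2 apply with no distributional assumption on the gradient and no dependence on its dimension. In this reading the padding is added noise, so it has a cost in accuracy.

### 4.2 Non-Gaussian Gradients

Since $S_1$ may be released, Theorem 1 survives the addition of any independent vector to $x$. It therefore covers Gaussian backgrounds with any mean and any covariance $\succeq\sigma^2I$. It also covers other laws (Appendix E).

**Corollary 2.** *Let the background consist of $N$ independent entries with laws $\nu_i$, and let $\beta\in(0,1]$. Suppose that one of the following inequalities between measures holds for all $i$, with arbitrary centers $\xi_i$.*

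*(a) $\nu_i\ge\beta\,\mathcal N(\xi_i,\sigma^2)$. In this case put $n=\lfloor\beta N/2\rfloor$.*

*(b) $\nu_i\ge\beta\,\mathrm{Unif}[\xi_i-b,\xi_i+b]$. In this case put $n=\lfloor\beta N/4\rfloor$ and $\sigma^2=b^2/(8\ln(2N/\delta))$.*

*If Theorem 1 applies to these $n,\sigma$ and gives a bound $\varepsilon\le1$, then the sketch is $(\varepsilon,6\delta)$-differentially private.*

Case (a) includes Laplace, logistic and Student laws, and loses only a constant factor. Case (b) includes truncated and clipped Gaussians, and loses one logarithm.

### 4.3 Short Hash Seeds

**Theorem 3 (Limited independence).** *Let $p\ge2$ be even, and draw the $2t$ hash functions independently from $p$-wise independent uniform families. Under Assumption 1, the law of each $Y_u$ is within total variation distance*

$$\Delta_p=\left(\frac{Cp\,m(m+\tau)}n\right)^{p/2}$$

*of its law under fully random hashing, where $C$ is absolute. Hence an $(\varepsilon,\delta)$ guarantee for the sketch alone becomes $(\varepsilon,\delta+(1+e^\varepsilon)\Delta_p)$.*

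The proof is in Appendix F. When $m(m+\tau)\le n^{1-\Omega(1)}$ and $\delta=n^{-O(1)}$, constant independence suffices for the bound of Theorem 1. For pairwise independence, $\Delta_2=O(m(m+\tau)/n)$.

## 5 Conclusion

We determined the inherent privacy of Count Sketch on Gaussian inputs: its rate, its leading constant when $tk=o(n)$, and the sketch size at which it disappears.

Like (1), these results concern one sketch and an observer who does not know the hashes. Secrecy is essential. An observer who knows $S$ sees a Gaussian shift whose normalized length is, by Lemma 1, at least of order $\sqrt{\tau m/n}$. We have not analyzed several sketches that share hash functions, and our constants $C$ are not explicit. The leading constant for $tk$ proportional to $n$ also remains open.

## References

1. A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.
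2. R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.
3. J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. *FOCS*, 2012.
4. T. Cai, R. Han, A. Zhang. On the non-asymptotic concentration of heteroskedastic Wishart-type matrix. arXiv:2008.12434.
5. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
6. S. Das, A. Dasgupta. Private sparse sketches for linear regression. arXiv:2511.07365.
7. I. Dumitriu, Y. Zhu. Extreme singular values of inhomogeneous sparse random rectangular matrices. arXiv:2209.12271.
8. O. Feldheim, S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. *GAFA*, 2010.
9. V. Feldman, M. Shenfeld. Privacy amplification by random allocation. 2025.
10. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
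11. O. Lev et al. The Gaussian mixing mechanism: Rényi differential privacy via Gaussian sketches. 2025.
12. T. Li, Z. Liu, V. Sekar, V. Smith. Privacy for free: Communication-efficient learning with differential privacy using sketches. arXiv:1911.00972.
13. R. Pagh, M. Thorup. Improved utility analysis of private CountSketch. *NeurIPS*, 2022.
14. M. Rudelson, R. Vershynin. Non-asymptotic theory of random matrices: extreme singular values. *Proc. ICM*, 2010.
15. O. Sheffet. Differentially private ordinary least squares. *ICML*, 2017.
16. Y. Wu, P. Yang. Polynomial methods in statistical inference: theory and practice. *Found. Trends Commun. Inf. Theory*, 2020.
17. F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, Y.-X. Wang. Differentially private linear sketches: Efficient implementations and applications. *NeurIPS*, 2022.

## Appendix A. Proof for Lemma 1

We use two published facts about an $M\times N$ matrix $R$ of independent uniform signs, with $M\le N$.

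- **(F1)** [8, Corollary V.2.1]. If $\theta/2\le M/N\le1-\theta$, then $\|RR^\top-(M+N)I\|\le2\sqrt{MN}+\theta N$ except with probability $C_\theta e^{-c_\theta N}$.
- **(F2)** [14, Proposition 2.4]. For all $s\ge0$, $\Pr[\|R\|>C\sqrt N+s]\le2e^{-cs^2}$.

Fix $\theta\in(0,1/10]$. Below, $c,C$ may depend on $\theta$, while $O(\cdot)$ hides absolute constants. We may assume that $\lambda$ is large in terms of $\theta$. Note that $t\le\lambda$. Put

$$M=\lceil t+\theta\lambda\rceil,\qquad N=\lceil(1+3\theta)\lambda\rceil,\qquad r=\sqrt{\lambda t}+C_1\sqrt\theta\,\lambda,$$

where $C_1$ is a large absolute constant. Then (F1) applies.

**Step 1: non-backtracking walks.** Let $A$ have entries in $\{0,\pm1\}$, with exactly $t$ nonzero entries per column. Let $D$ be the diagonal part of $AA^\top$. Define $W_0=I$ and

$$(W_l)_{j_0j_l}=\sum\prod_{s=1}^lA_{j_{s-1}i_s}A_{j_si_s}.$$

The sum is over walks $j_0,i_1,j_1,\dots,i_l,j_l$ with $j_{s-1}\ne j_s$ and $i_s\ne i_{s+1}$. In particular, $W_1=AA^\top-D$.

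The terms of $W_lW_1$ that are missing from $W_{l+1}$ have $i_{l+1}=i_l$. Summing them over $j_l$ gives a factor $t-2$ if $j_{l+1}\ne j_{l-1}$, and a factor $t-1$ otherwise. Hence

$$W_1^2=W_2+(t-2)W_1+(t-1)D,$$

$$W_lW_1=W_{l+1}+(t-2)W_l+(t-1)W_{l-1}(D-I)\qquad(l\ge2).$$

Set $J=AA^\top-D-(t-2)I$ and $Q=(t-1)(D-I)$. Comparing coefficients gives, for $p\ge2$,

$$\Bigl(\sum_{l=0}^pz^lW_l\Bigr)(I-zJ+z^2Q)=(1-z)\bigl(1+(t-1)z\bigr)I-z^{p+1}W_{p+1}+z^{p+2}W_pQ.\tag{2}$$

From now on, unprimed matrices refer to $A=S_1$. Primed matrices refer to $A=R$, with $M$ in place of $t$.

**Step 2: comparison.** We claim that, for $2l\le\theta\lambda$,

$$\mathbb E\|W_l\|_F^2\le\frac mM\,\mathbb E\|W_l'\|_F^2\le m\,\mathbb E\|W_l'\|^2.\tag{3}$$

Expand $\|W_l\|_F^2$ over pairs of walks with common endpoints. Group the pairs by shape, that is, up to relabeling of rows and of columns. Suppose a shape has $a\le2l$ rows, $b\le2l$ columns and $e$ distinct edges. It is connected, so $e\ge a+b-1$.

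If a term joins one column to two counters of the same array, it vanishes. Otherwise its distinct entries are independent, with odd moments $0$ and positive even moments $1/k$. A shape with an edge of odd multiplicity therefore contributes zero, for both $S_1$ and $R$. Any other shape contributes at most

$$m^an^bk^{-(a+b-1)}=m\,t^{a-1}\lambda^b$$

for $S_1$. For $R$ it contributes exactly

$$M(M-1)\cdots(M-a+1)\cdot N(N-1)\cdots(N-b+1)\ge M\,t^{a-1}\lambda^b.$$

This proves (3).

**Step 3: the dense matrix.** Here $J'=RR^\top-(M+N-2)I$ and $Q'=qI$, with $q=(M-1)(N-1)$. By (2), each eigenvalue of the symmetric matrix $W_l'$ is the coefficient of $z^l$ in

$$\frac{(1-z)(1+(M-1)z)}{1-xz+qz^2}$$

for an eigenvalue $x$ of $J'$. The reciprocal roots of the denominator have modulus at most

$$\omega=\sqrt q+\sqrt{(\|J'\|^2-4q)_+}.$$

Since $\omega\ge1$, we get $\|W_l'\|\le2M(l+1)\omega^l$.

On the event in (F1), $\omega\le\sqrt{\lambda t}+O(\sqrt\theta)\lambda\le e^{-c}r$, by the choice of $C_1$. Always $\omega\le\|R\|^2+O(\lambda)$ and $r\ge\sqrt\theta\lambda$, so (F2) gives $\mathbb E(\omega/r)^{4l}\le C^{4l}$ for $l\le\lambda$. By Cauchy–Schwarz,

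$$\mathbb E(\omega/r)^{2l}\le e^{-2cl}+C^{2l+1}e^{-c\lambda}.$$

Take $p=\lfloor c'\lambda\rfloor$, with $c'$ small in terms of $\theta$. By (3) and Markov's inequality, and by a Chernoff bound for $D$, the following holds except with probability $Cme^{-c\lambda}$:

$$\|W_l\|\le\lambda^{-2}r^l\quad(l=p,p+1),\qquad\|D-\lambda I\|\le\theta\lambda.$$

**Step 4: the spectrum.** On this event, $\|Q\|\le(1+\theta)\lambda t\le2r^2$. Let $z$ be real with $|z|\le1/r$. Since $r\ge\max(t,2)$, the scalar on the right of (2) is at least $1/(2r)$. The other two terms have total norm at most $3\lambda^{-2}<1/(2r)$.

Thus the symmetric matrix $I-zJ+z^2Q$ is invertible for all such $z$. By continuity from $z=0$, it is positive definite. Taking $z=\pm1/r$ gives $\|J\|\le r+\|Q\|/r$. Therefore

$$\|\Sigma-(\lambda+t)I\|\le\|J\|+\theta\lambda+2\le2\sqrt{\lambda t}+O(\sqrt\theta)\lambda.$$

Choosing $\theta$ small in terms of $\gamma$ finishes the proof. ∎

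## Appendix B. Proof for Theorem 1

**Notations.**

- $P_w$ is the law of $Z+S_0w$, where $w\in\mathbb R^d$ and $Z\sim\mathcal N(0,I_m)$ is independent of $S_0$.
- $\mathbb E_0$ is expectation under $P_0=\mathcal N(0,I_m)$.
- $F_w=\ln(dP_w/dP_0)$ and $T(z)=\|z\|^2-m$.
- $\phi(x)=\frac12\bigl(x-m\ln(1+x/m)\bigr)$ for $x\ge0$.

The function $\phi$ is convex and increasing, and $\phi(x)\le\min\{x/2,\,x^2/(4m)\}$. Together with $1+2x+2x^2\le e^{2x}$ and the Chernoff bound for $\chi^2_m$, this gives

$$\phi(\psi(s))\le s\le\phi(2\psi(s)),\qquad P_0(|T|\ge x)\le2e^{-\phi(x)}.\tag{4}$$

We first state and prove the lemma that underlies both main theorems.

**Lemma 2.** *Let $\|w\|^2\le\rho$ and $a=\rho/k$. Let $K=[-B,B]^m$, where $B^2\ge4\ln(20m)$ and $\kappa:=\rho B^2\le1$.*

*(i) $P_w(K^c)\le2me^{-B^2/4}$, and $P_w(A)^2\le e^{a^2m}P_0(A)$ for every event $A$.*

*(ii) For an absolute constant $C$ and every $s\ge1$,*

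$$P_0\left(K\cap\left\{\left|F_w-\frac{\|w\|^2}{2k}T\right|>C\bigl(\kappa a\psi(s)+a^2m\bigr)\right\}\right)\le3e^{-s}.$$

*Proof.* The bounds increase with $\rho$, so assume $\rho=\|w\|^2$. Note that $\rho\le1/11$. Let $X\in\mathbb R^k$ be one array of $S_0w$, with bin function $h$. Given $h$, the $X_j$ are independent Rademacher sums, with variances $v_j=\sum_{i:h(i)=j}w_i^2$ that add up to $\rho$. Each coordinate under $P_w$ is thus sub-Gaussian with variance proxy $1+\rho\le2$. This gives the bound on $P_w(K^c)$.

The arrays are independent under $P_w$, so $e^{F_w}$ is the product over the $t$ arrays of

$$R(z)=\mathbb E\,e^{\langle X,z\rangle-\|X\|^2/2},\qquad z\in\mathbb R^k.$$

**Second moment.** As usual for Gaussian mixtures [10], $\mathbb E_0R^2=\mathbb Ee^{\langle X,X'\rangle}$, where $X'$ is an independent copy of $X$. The power series of $\cosh$ gives $\sum_j(\cosh(cx_j)-1)\le\cosh(c\|x\|)-1$. Also $\prod_i(1+c_i/k)\le1+(\prod_i(1+c_i)-1)/k$ when all $c_i\ge0$. So, for fixed $x\in\mathbb R^k$,

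$$\mathbb Ee^{\langle X,x\rangle}\le\prod_i\left(1+\frac{\cosh(w_i\|x\|)-1}k\right)\le1+\frac{e^{\rho\|x\|^2/2}-1}k.$$

The even moments of a Rademacher sum are at most those of a Gaussian with the same variance. Hence

$$\mathbb E\bigl[e^{\rho\|X\|^2/2}\mid h\bigr]\le\prod_j(1-\rho v_j)^{-1/2}\le(1-\rho^2)^{-1/2},$$

and so

$$\mathbb E_0(R-1)^2\le\frac{\rho^2/2+\rho^4}k\le\frac{\rho^2}k.\tag{5}$$

Since $t\rho^2/k=a^2m$, Cauchy–Schwarz completes the proof of (i).

**Approximation in mean.** Let $G=F_w-aT/2$, and let $q(z)=\frac a2(\|z\|^2-k)$ on $\mathbb R^k$. Direct calculation gives $\mathbb E_0q=0$ and $\mathbb E_0q^2=\mathbb E_0Rq=\rho^2/(2k)$. By (5), the centered variable $R-1-q$ has variance at most $\rho^4/k$.

By the symmetry of $X$ and Jensen's inequality, $R\ge e^{-\rho/2}\ge1/2$. It follows that $|\ln R-(R-1)|\le(R-1)^2$. Summing over the independent arrays gives

$$\mathbb E_0|G|\le t\rho^2/k+\sqrt{t\rho^4/k}=a^2m+\rho a\sqrt m.\tag{6}$$

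**Gradient.** Write $R(z)=\mathbb E_h\prod_jM_{h,j}(z_j)$, where

$$M_{h,j}(x)=\mathbb E\bigl[\cosh(xX_j)e^{-X_j^2/2}\mid h\bigr].$$

For $0<|x|\le B$, we have

$$e^{-\kappa/2}\le M_{h,j}(x)\le e^{\kappa/2},\qquad v_j\left(1-\tfrac32\rho\right)\le\frac{M_{h,j}'(x)}x\le v_je^{\kappa/2}.$$

For the upper bounds, drop $e^{-X_j^2/2}$ and compare moments with a Gaussian. The first lower bound is Jensen's inequality. The second uses $X_j\sinh(xX_j)/x\ge X_j^2$ and $\mathbb E[X_j^4\mid h]\le3v_j^2$. Consequently, $M_{h,j}'(x)/M_{h,j}(x)=v_jx(1+O(\kappa))$.

Fix $z\in[-B,B]^k$, and let $\pi$ be the probability measure on $h$ proportional to $\prod_jM_{h,j}(z_j)$. Changing one value $h(i)$ changes only two factors. Hence $k\,\pi(h(i)=j)\in[e^{-2\kappa},e^{2\kappa}]$ for all $i,j$, and

$$\partial_j\ln R(z)=\mathbb E_\pi\frac{M_{h,j}'(z_j)}{M_{h,j}(z_j)}=az_j\bigl(1+O(\kappa)\bigr).$$

Thus $\|\nabla G(z)\|\le C\kappa a\|z\|$ on $K$.

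**Concentration.** Let $K_s=K\cap\{\|z\|\le\sqrt m+3\sqrt s\}$. Gaussian concentration gives $P_0(K\setminus K_s)\le e^{-9s/2}$, so $P_0(K_s)\ge0.88$. On the convex set $K_s$, the function $G$ is Lipschitz with constant $\Lambda=C\kappa a(\sqrt m+3\sqrt s)$. Extend it to a $\Lambda$-Lipschitz function $\tilde G$ on $\mathbb R^m$.

The event $|\tilde G-\mathbb E_0\tilde G|\le3\Lambda\sqrt s$ has probability at least $1-2e^{-9s/2}\ge0.97$. The event $|G|\le2\mathbb E_0|G|$ has probability at least $1/2$. These two events have a common point in $K_s$, so $|\mathbb E_0\tilde G|\le3\Lambda\sqrt s+2\mathbb E_0|G|$.

Therefore $|G|\le6\Lambda\sqrt s+2\mathbb E_0|G|$ on $K$, outside a set of probability $3e^{-s}$. With (6) and $\rho\le\kappa$, this proves (ii). ∎

**The reduction.** Fix $S_1$ with $\Sigma\succeq v\lambda I$, where $v>0$. Given $S_1$, the vector $Y_u/(\sigma\sqrt\lambda)$ has the law of

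$$\sqrt v\,z+\Gamma^{1/2}g,\qquad z\sim P_w,\quad w=\frac u{\sigma\sqrt{v\lambda}},\quad\Gamma=\frac\Sigma\lambda-vI,\tag{7}$$

where $g$ is an independent standard Gaussian vector. This is a post-processing of $z$ that does not depend on $u$. We apply Lemma 2 with $\rho=\tau/(v\lambda)$ and $a=\tau/(vn)$.

*Proof of Theorem 1.* Since $t\le(1-\eta)\lambda$, we have $(\sqrt\lambda-\sqrt t)^2\ge\eta^2\lambda/4$. Put $v=\eta^2/8$. For large $C$, Lemma 1 with $\gamma=v$ gives $\Sigma\succeq v\lambda I$ except with probability $\delta/2$.

Take $B^2=4\ln(20m/\delta)$ and $s=a^2m+2\ln(10/\delta)$. The hypothesis on $n$ gives $\kappa\le1$. Let $w,w'$ correspond to $u,u'$. Consider the subset of $K$ on which either $|T|>2\psi(s)$, or the estimate in Lemma 2(ii) fails for $w$ or $w'$. Its $P_0$-probability is at most $8e^{-s}$. By Lemma 2(i), this set and $K^c$ have total $P_w$-probability at most $(\sqrt8+1)\delta/10<\delta/2$.

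Everywhere else, using $a\le1$,

$$|F_w-F_{w'}|=O\bigl(a\psi(s)+a^2m\bigr)=O\bigl(a\psi(\ln(1/\delta))+a^2m\bigr)\le C(\varepsilon_0+\varepsilon_0^2).$$

By (7), the sketch is $(C(\varepsilon_0+\varepsilon_0^2),\delta/2)$-private given any $S_1$ with $\Sigma\succeq v\lambda I$. Averaging over $S_1$ proves the theorem for the pair $(S_1,Y_u)$. ∎

## Appendix C. Proofs for Theorem 2 and Corollary 1

Fix $\gamma\in(0,1/10)$. Here $o(1)$ denotes a quantity that tends to $0$ as the constant $C$ in Theorem 2 grows, uniformly over the admissible parameters.

Let $L=\ln(1/\delta)$ and $\ell=\ln(\mu/\delta)$, so that $\phi(y)=\ell$. From $\delta\le\mu^2$ and $\mu\le\varepsilon_0\le1/C$ we get $L/2\le\ell\le L$ and $\ell\ge\ln C$. By (4), $\psi(\ell)\le y\le2\psi(\ell)$.

Since $t/\lambda\le1/C$, Lemma 1 gives $\zeta=o(1)$ such that $\|\Sigma/\lambda-I\|\le\zeta$ except with probability $\delta/2$. Call such $S_1$ good, and use (7) with $v=1-\zeta$. Then

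$$a=(1+o(1))\tau/n,\qquad\mu\le ay=O(\mu\ell),\qquad ay=o(1).$$

Apply Lemma 2 with $B^2=4\ln(20m/\delta^4)$ and $s=4L$. We have $\kappa=o(1)$, $\psi(s)\le8y$ and $a^2m=o(ay)$. So, for each admissible $w$,

$$\left|F_w-\frac{\|w\|^2}{2k}T\right|\le\gamma ay\quad\text{except with $P_0$-probability }4\delta^4.\tag{8}$$

**Upper bound.** Let $\varepsilon=(1+5\gamma)ay/2$. Let $E$ be the event that (8) holds for both $w$ and $w'$, and that $|T|\le16y$. Then $P_0(E^c)\le10\delta^4$, so $P_w(E^c)=O(\delta^2)$ by Lemma 2(i).

On $E$ we have $F_w-F_{w'}\le a|T|/2+2\gamma ay$. Hence $(e^{F_w}-e^{\varepsilon+F_{w'}})_+$ vanishes on $E$ unless $|T|>(1+\gamma)y$. It is $O(ay)$ throughout $E$, because both exponents are $O(ay)=o(1)$. Convexity gives $\phi((1+\gamma)y)\ge(1+\gamma)\ell$. So, for every event $A$,

$$P_w(A)-e^\varepsilon P_{w'}(A)\le O(\delta^2)+O\bigl(\mu\ell e^{-(1+\gamma)\ell}\bigr)=O(\delta^2)+O\bigl(\delta\ell e^{-\gamma\ell}\bigr)\le\delta/2.$$

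Post-processing and averaging over $S_1$ give $\varepsilon^*(\delta)\le(1+5\gamma)ay/2$.

**Lower bound.** Take $\|u\|=\alpha$ and $u'=0$, so that $\|w\|^2/k=a$. Define

$$U=\frac{\|Y\|^2}{\sigma^2\lambda}-m,\qquad A=\{U\ge(1-3\gamma)y\}.$$

The event $A$ depends only on the sketch $Y$.

Fix a good $S_1$ and work on the joint space of $(z,g)$ in (7). The likelihood ratio on this space is still $e^{F_w(z)}$. Under $P_0$, the difference $U-T$ is a quadratic form in $2m$ standard Gaussians. Its matrix has operator norm $O(\sqrt\zeta)$. Its trace is $\operatorname{tr}\Sigma/\lambda-m=0$, because $\operatorname{tr}\Sigma=tn$. After diagonalizing, Bernstein's inequality gives

$$|U-T|=O\bigl(\sqrt\zeta\,\psi(4L)\bigr)\le\gamma y$$

except with probability $2\delta^4$. Let $E'$ be the event that this and (8) both hold. Then $P_0(E'^c)\le6\delta^4$, and $F_w\ge(1-6\gamma)ay/2$ on $A\cap E'$.

By Stirling's formula, the density of $T$ at $x\ge0$ is at least $c\sqrt m\,(m+x)^{-1}e^{-\phi(x)}$. Integrate this over $[(1-2\gamma)y,(1-\gamma)y]$. Since $y\ge\sqrt m$, we have $y\sqrt m/(m+y)\ge1/2$. Convexity gives $\phi((1-\gamma)y)\le(1-\gamma)\ell$. Therefore

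$$P_0(A\cap E')\ge P_0\bigl(T\ge(1-2\gamma)y\bigr)-6\delta^4\ge c\gamma e^{-(1-\gamma)\ell}-6\delta^4.$$

Let $\varepsilon=(1-7\gamma)ay/2$. Using $ay\ge\mu$ and $\mu e^{-\ell}=\delta$, we obtain, for large $C$,

$$\mathbb E_0\bigl[(e^{F_w}-e^\varepsilon)\mathbf 1_A\bigr]\ge\frac{\gamma ay}2P_0(A\cap E')-6e^\varepsilon\delta^4\ge c\gamma^2e^{\gamma\ell}\delta-O(\delta^4)\ge10\delta.$$

The matrices $S_1$ that are not good contribute at least $-e^\varepsilon\delta/2\ge-\delta$. Thus $\Pr[Y_u\in A]-e^\varepsilon\Pr[Y_0\in A]>\delta$, and $\varepsilon^*(\delta)\ge(1-7\gamma)ay/2$. Taking $\gamma=\eta/20$ proves Theorem 2. ∎

*Proof of Corollary 1.* Let $C_0\ge1$ be the constant of Theorem 2 for $\eta=1/2$, and take $C=4C_0$. Keep only

$$t'=\min\{t,\lfloor\lambda/(2C_0)\rfloor\}\ge t/(4C_0)$$

arrays. This cannot increase $\varepsilon^*$. The smaller sketch satisfies the hypotheses of Theorem 2. Its value of $y$ is at least $\sqrt{t'kL/2}+L/2\ge c\psi(L)$. ∎

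## Appendix D. Proof for Proposition 1

Let $s$ be the first column of $S_0$, and let $V$ be the column span of $S_1$. Define

$$A=\bigcup_{q\in\mathbb Q^m}\{y:\langle q,y\rangle=\alpha\}.$$

Given $S_1$, each $\langle q,Y_0\rangle$ is a centered and possibly degenerate Gaussian. Hence $\Pr[Y_0\in A]=0$. If $s\notin V$, then some rational $q$ has $q^\top S_1=0$ and $q^\top s=1$, so $Y_{\alpha e_1}\in A$. It follows that $\delta\ge\Pr[s\notin V]$.

Since $\mathbb Ess^\top=I/k$, the projection of $s$ onto $V$ has expected squared norm at most $n/k$. This squared norm equals $t$ when $s\in V$, so $\Pr[s\in V]\le n/m$. Moreover, $s\notin V$ whenever its bin in the first array receives no background entry. This has probability $p=(1-1/k)^n$. The first claim follows.

For the second claim, consider the event that some counter is exactly zero. If $u_i=\alpha2^{-i}$ for $i\le d$, then no nonempty signed sum of entries of $u$ vanishes. The event then has probability at most $m(1-1/k)^d$, which tends to $0$ as $d\to\infty$.

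If $u=0$, the event occurs whenever some counter receives no background entry. These $m$ events each have probability $p$, and their pairwise correlations are nonpositive. By the second moment method, their union has probability at least $mp/(1+mp)$. Thus $\delta\ge mp/(1+mp)$, and so $mp\le2\delta$. Finally, $p\ge e^{-2n/k}$ for $k\ge2$. ∎

## Appendix E. Proof for Corollary 2

(a) Write each $\nu_i$ as a mixture that selects its Gaussian component with probability $\beta$. We may assume that $C\ge4$ in Theorem 1. Then at least $n$ entries select that component, except with probability $e^{-\beta N/8}\le\delta$. Condition on the selections, and keep $n$ of these entries. Their means, and all remaining entries, can be added to the sketch by post-processing $(S_1,Y_u)$. This gives $(\varepsilon,2\delta)$-privacy.

(b) Let $V_i$ be uniform on $[\xi_i-b/2,\xi_i+b/2]$. Let $\tilde g_i$ be an independent $\mathcal N(0,\sigma^2)$ variable conditioned to lie in $[-b/2,b/2]$. The sum $V_i+\tilde g_i$ is supported on $[\xi_i-b,\xi_i+b]$ and has density at most $1/b$. Its law is therefore a mixture component of $\nu_i$ with weight $\beta/2$.

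Removing the conditioning from every $\tilde g_i$ changes the input law by at most $2Ne^{-b^2/(8\sigma^2)}=\delta$ in total variation. After this change, condition on the $V_i$ and apply (a). The resulting additive parameter is $2\delta+(1+e^\varepsilon)\delta\le6\delta$. ∎

## Appendix F. Proof for Theorem 3

We use moment matching, a standard way to compare mixtures [16]. Given $S$, the vector $Y_u/(\sigma\sqrt\lambda)$ has law $\mathcal N(b,I+E)$, where

$$b=\frac{S_0u}{\sigma\sqrt\lambda},\qquad E=\frac1\lambda\sum_{i=1}^n\left(s_is_i^\top-\frac Ik\right),$$

and the $s_i$ are the columns of $S_1$. Put $H^2=\|b\|^2+\|E\|_F^2$.

The pair $(b,E)$ is a sum of centered vectors, one for each column of $S$. Their squared norms are deterministic and add up to at most $\tau t/\lambda+nt^2/\lambda^2=m(m+\tau)/n$. Since $H^p$ is a polynomial of degree $p$ in these vectors, its mean is the same under both kinds of hashing. The bounded differences inequality, applied under full independence, gives

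$$\mathbb EH^p\le\bigl(Cp\,m(m+\tau)/n\bigr)^{p/2}.\tag{9}$$

Let $f_\zeta$ be the density of $\mathcal N(\zeta b,I+\zeta E)$, continued analytically to complex $\zeta$ with $|\zeta|H<1$. For complex scalars $\xi$ and $v$ with $|v-1|\le1/2$, completing the square gives

$$\int_{\mathbb R}\left|\frac{e^{-(y-\xi)^2/(2v)}}{\sqrt{2\pi v}}\right|dy=\sqrt{\frac{|v|}{\operatorname{Re}v}}\,\exp\!\left(\frac{(\operatorname{Im}\xi)^2}{2\operatorname{Re}v}\right)\le e^{|v-1|^2+|\xi|^2}.$$

Diagonalizing $E$, we obtain $\|f_\zeta\|_1\le e^{|\zeta|^2H^2}\le2$ for $|\zeta|H\le1/2$.

Write $f_\zeta=\sum_j\zeta^jf^{[j]}$. Cauchy's formula gives $\|f^{[j]}\|_1\le2(2H)^j$. The signed measure

$$\mathcal N(b,I+E)-\sum_{j<p}f^{[j]}(y)\,dy$$

therefore has total variation norm at most $5(4H)^p$. For $H\le1/4$, this follows by summing the tail of the series. For $H>1/4$, it follows from the triangle inequality, even if $I+E$ is singular.

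For each $y$, the value $f^{[j]}(y)$ is a homogeneous polynomial of degree $j$ in $(b,E)$. For $j<p$, its mean is therefore the same under both kinds of hashing. So the two output laws are within total variation distance $5\,\mathbb E(4H)^p$. By (9), this is at most $\Delta_p$ for a suitable absolute $C$. ∎
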